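\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}

\def\bA{\mathbf{A}}\def\bG{\mathbf{G}}\def\bI{\mathbf{I}}\def\bU{\mathbf{U}}
\def\bW{\mathbf{W}}\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
\def\ba{\mathbf{a}}\def\be{\mathbf{e}}\def\bg{\mathbf{g}}\def\bh{\mathbf{h}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\bbR{\mathbb{R}}\def\bbC{\mathbb{C}}\def\E{\mathbb{E}}
\def\cM{\mathcal{M}}\def\cH{\mathcal{H}}\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Noise Folding with Nonlinear Measurements:\\ The Minimax Rate for Polynomial Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
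\maketitle

\begin{abstract}
When a noisy $s$-sparse signal of dimension $p$ is compressed into $n$ linear measurements, the noise variance is in effect multiplied by $p/n$, whatever the matrix. We determine how much of this loss a nonlinear sensor can avoid. The measurements may be any $n$ polynomials of degree at most $d$ in the noisy signal, read with unlimited precision. For $n\gtrsim s\log(p/s)$ and Gaussian signal noise of variance $\sigma_0^2$, the minimax squared error over all such sensors and all decoders is of order
\[
\sigma_0^2\, s\,\Big[\Big(\frac pn\log\frac ps\Big)^{1/d}+\log\frac ps\Big].
\]
This holds for estimating the signal when $d$ is odd, and for estimating the magnitudes of its entries for every $d$. Hence no fixed degree removes noise folding, and an entrywise power followed by a random matrix is an optimal sensor. When signs matter, an even degree improves on the odd degree below it by at most logarithmic factors, at the usual sampling rates and with a polynomial dynamic range.

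\medskip
\noindent{\bf Keywords:} Compressed sensing, noise folding, nonlinear measurements, sparse signals, minimax risk.
\end{abstract}

\section{Introduction}

Compressed sensing (CS) recovers an $s$-sparse vector $\bx\in\bbR^p$ from $n\ll p$ measurements. In a device such as a sub-Nyquist receiver, the signal is already noisy when it reaches the sensor. The data are then
\begin{equation}\label{linear}
\by=\bA(\bx+\bz)+\bw,
\end{equation}
where $\bA\in\bbR^{n\times p}$, the signal noise $\bz$ is white with variance $\sigma_0^2$, and $\bw$ is measurement noise. Arias-Castro and Eldar~\cite{AE} showed that, for the usual CS matrices, $\bz$ acts like measurement noise of variance $(p/n)\sigma_0^2$. This effect is called noise folding; see also~\cite{ASZ,DLTB}.

For linear sensors the loss is known to be unavoidable. Cand\`es and Davenport~\cite[Cor.~1]{CD} proved that every matrix and every decoder incur a worst-case squared error of order at least $\sigma_0^2s(p/n)\log(p/s)$. Without compression the rate is $\sigma_0^2s\log(p/s)$. Related bounds appear in~\cite{PW} and, for adaptive linear measurements, in~\cite{ACD}. Decoders designed for \eqref{linear}, such as those of~\cite{AFP}, are subject to the same limit.

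The remaining option is a nonlinear sensor. Some restriction is needed here, since an unrestricted sensor could denoise the full signal before compressing it. We restrict the degree. Polynomial maps are the standard description of nonlinear analog hardware (Volterra systems), and they include energy detectors, covariance sketches and the intensity measurements of phase retrieval. Work on nonlinear CS, for example~\cite{Blu,EM,CM}, gives recovery guarantees for specified measurement models. To our knowledge, the smallest amount of noise folding that polynomial measurements allow has not been determined for any degree above one.

The linear arguments do not extend. They rely on the output being Gaussian, so that it can be whitened. The output of a polynomial map may instead concentrate near a curved surface, and a decoder may cancel large terms against each other to expose quantities of much higher degree. Small changes in the low-order moments of the output therefore do not imply a small change in its distribution. The same difficulty arises in the study of low-degree tests, where it has been overcome for symmetric statistics~\cite{HKK}.

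In this paper we find the minimax error over all sensors of degree $d$, up to constants depending only on $d$. In particular, we show that the folding factor $p/n$ can be lowered to essentially $(p/n)^{1/d}$, and no further. The main step is an inequality, Proposition~\ref{prp:fold}, which bounds the total sensitivity of a polynomial sensor to the $p$ possible positions of a spike.

\section{Polynomial Noise Folding}

\subsection{Problem Formulation}

A \emph{sensor of degree $d$} is a map $F:\bbR^p\to\bbR^n$ whose components are real polynomials of degree at most $d$, with arbitrary coefficients. We observe
\begin{equation}\label{model}
\by=F(\bx+\bz)+\bw,
\end{equation}
where $\bz\sim N(0,\sigma_0^2\bI)$ and $\bw\sim N(0,\sigma^2\bI)$ are independent, $\sigma_0>0$ and $\sigma\ge0$. The minimax risk is
\[
\cM_d:=\inf_F\ \inf_{\hat\bx}\ \sup_{\bx\ s\text{-sparse}}\E\|\hat\bx(\by)-\bx\|^2,
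\]
where $F$ ranges over sensors of degree $d$ and $\hat\bx$ over measurable decoders. We define $\cM_d^{\rm abs}$ in the same way, with the target $\bx$ replaced by $|\bx|=(|x_1|,\dots,|x_p|)$. This is the relevant target in spectrum sensing, for instance. Clearly $\cM_d^{\rm abs}\le\cM_d$.

We assume throughout that $p\ge64s$ and write $L:=\log(p/s)$, so that $L>4$. Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ such that, for every $d\ge1$ and $C_0sL\le n\le p$,
\begin{equation}\label{rate}
c\,\sigma_0^2s\big[(pL/n)^{1/d}+L\big]\ \le\ \cM_d^{\rm abs}\ \le\ C\,\sigma_0^2s\big[(pL/n)^{1/d}+L\big].
\end{equation}
When $d$ is odd, the same bounds hold for $\cM_d$. The lower bound holds for all $n\ge1$. It remains valid for nonnegative signals, and for random sensors known to the decoder.
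\end{thm}

For $d=1$ this is the rate of~\cite{CD}. Dividing \eqref{rate} by the uncompressed rate $\sigma_0^2sL$ shows that the optimal folding factor is of order
\[
1+\Big(\frac{p}{nL^{d-1}}\Big)^{1/d}.
\]
Thus a sensor of degree $d$ can compress by a factor of order $L^{d-1}$ at a constant cost in SNR. Beyond that point it loses $3/d$ dB each time $n$ is halved, in place of the 3 dB of a linear sensor~\cite{DLTB}.

For even $d$, the signs of the entries are harder to recover than their magnitudes. To state this we take $\sigma>0$ and define the dynamic range $R\ge1$ of the sensor by $R^2:=1+\max_j\Var(F_j(\bz))/\sigma^2$.

\begin{thm}\label{thm:even}
Let $d$ be even and $s\le n\le p$. For every sensor of degree $d$ with dynamic range $R$, and every decoder,
\[
\sup_{\bx\ s\text{-sparse}}\E\|\hat\bx-\bx\|^2\ \ge\ c\,\sigma_0^2s\,\Big(\frac pn\Big)^{1/(d-1)}\frac{s}{n\log(pR)}.
\]
\end{thm}

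In the usual CS regime, $n/s$ and $\log R$ are polylogarithmic in $p$, so the last factor is only logarithmic. In that regime quadratic sensors suffer the full folding factor $p/n$, up to logarithms, and the first useful nonlinearity is cubic.

By rescaling, we take $\sigma_0=1$ in all proofs.

\subsection{Power-Law Measurements}

We start with a simple sensor that attains the upper bound. For $C_0sL\le n\le p$ there is a matrix $\bA$ with entries $\pm1/\sqrt n$ such that
\begin{equation}\label{RIP}
\|\bA\bh\|^2\ge\tfrac12\|\bh\|^2\ \text{ for all $2s$-sparse }\bh,\qquad \|\bA\|_2^2\le Cp/n,
\end{equation}
where $\|\cdot\|_2$ is the operator norm. Indeed, a matrix of random signs has both properties with positive probability~\cite{BDDW,Ver}. Let $m_d:=\E z_1^d$ and
\begin{equation}\label{power}
F(\bv):=g\,\bA\,(v_j^d-m_d)_{j\le p}.
\end{equation}
The gain is $g=\sigma\sqrt{n/p}$ if $\sigma>0$, in which case $R\le C$, and $g=1$ otherwise. The power stretches the large entries before the matrix mixes them with the noise.

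\begin{prp}\label{prp:upper}
The sensor \eqref{power} admits a decoder whose mean squared error is at most $Cs[(pL/n)^{1/d}+L]$ for every $s$-sparse $\bx$. The target is $\bx$ if $d$ is odd and $|\bx|$ if $d$ is even.
\end{prp}

\begin{proof}
We first show that if $\max_j|a_j|\le1$ and $r\ge2$, then $f(\bz):=\sum_ja_j(z_j^d-m_d)$ satisfies
\begin{equation}\label{moment}
\|f\|_{L^r}\le C\big(\sqrt r\,\|\ba\|+r^{d/2}\big).
\end{equation}
This is clear for $d=1$. For $d\ge2$ we use the Gaussian inequality $\|f-\E f\|_{L^r}\le C\sqrt r\,\big\|\|\nabla f\|\big\|_{L^r}$~\cite{Pis}. Here $\|\nabla f\|=d\,\nu^{d-1}$, where $\nu(\bz):=(\sum_ja_j^2z_j^{2d-2})^{1/(2d-2)}$ is a 1-Lipschitz seminorm with $(\E\nu)^{d-1}\le C\|\ba\|$. The same inequality applied to $\nu$ gives $\|\nu\|_{L^{r(d-1)}}\le\E\nu+C\sqrt r$, and \eqref{moment} follows.

Let $S$ be the support of $\bx$. Split the vector $((x_j+z_j)^d-m_d)_{j\le p}$ as $\bu+\bu'$, with $\bu$ supported on $S$ and $\bu'$ on its complement. Then $\by/g=\bA\bu+\bv$ with $\bv:=\bA\bu'+\bw/g$. Let $\hat\bu$ minimize $\|\by/g-\bA\hat\bu\|$ over $s$-sparse vectors, and put $\bh:=\hat\bu-\bu$. By \eqref{RIP}, minimality and H\"older's inequality,
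\[
\tfrac12\|\bh\|^2\le\|\bA\bh\|^2\le2\bh^T\bA^T\bv\le2\|\bh\|\,(2s)^{1/2-1/L}\Big(\sum_{i\le p}|\bA_i^T\bv|^L\Big)^{1/L},
\]
where $\bA_i$ is the $i$th column of $\bA$. The vector $\bA^T\bA_i$ has entries at most $1$ in absolute value and squared norm at most $Cp/n$. Also, $\bA_i^T\bw/g$ is Gaussian with variance at most $p/n$. So \eqref{moment} gives $\|\bA_i^T\bv\|_{L^r}^2\le C(pL/n+L^d)$ for $r=L$. Since $(p/s)^{2/L}=e^2$, we obtain
\[
\E\|\bh\|^2\le Cs\,(pL/n+L^d).
\]

Now let $\rho(t):=\operatorname{sign}(t)|t|^{1/d}$, which satisfies $|\rho(a)-\rho(b)|\le2|a-b|^{1/d}$. The decoder is $\rho(\hat\bu)$, applied entrywise. Put $\bu^\circ:=\bu+m_d\mathbf 1_S$. The vector $\hat\bu-\bu^\circ$ is $2s$-sparse, so by concavity
\[
\E\|\rho(\hat\bu)-\rho(\bu^\circ)\|^2\le4(2s)^{1-1/d}\big(\E\|\hat\bu-\bu^\circ\|^2\big)^{1/d}\le Cs\big[(pL/n)^{1/d}+L\big].
\]
Finally, $\rho(\bu^\circ)$ vanishes off $S$. On $S$ it equals $\bx+\bz$ for odd $d$ and $|\bx+\bz|$ for even $d$. Its mean squared distance to the target is therefore at most $s$.
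\end{proof}

\section{Lower Bounds for Arbitrary Sensors}

We now let $F$ be any sensor of degree $d$. We write $D$ for the Kullback--Leibler divergence, $I$ for mutual information and $h$ for differential entropy. We will use the standard fact that, for independent $\xi_1,\dots,\xi_k$ and any $\by$,
\begin{equation}\label{chain}
\sum_lI(\xi_l;\by)\ \le\ I(\xi_1,\dots,\xi_k;\by)\ \le\ \sum_lI\big(\xi_l;\by\mid(\xi_j)_{j\ne l}\big).
\end{equation}

A real number can hold unlimited information, so we need to know how much one polynomial measurement can convey through signal noise. Let $\kappa_d$ be the smallest constant such that
\begin{equation}\label{kappa}
I\Big(\bX;\ \Phi\big((\bX+\bZ)/\sqrt2\big)\Big)\le\kappa_d\,N
\end{equation}
for all $q,N$ and all polynomial maps $\Phi:\bbR^q\to\bbR^N$ of degree at most $d$, where $\bX,\bZ$ are independent standard Gaussian vectors. We check in Section~\ref{sec:exact} that $\kappa_d\le11d$.

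Inequality \eqref{kappa} serves only to replace a count of bits. By itself it does not imply noise folding, since a sensor that reports the position of the largest entry uses few bits and folds no noise. The exponent $1/d$ comes from the next argument.

\subsection{Divergence Analysis}

Let $P_\bx$ be the law of $F(\bx+\bz)$. For a linear sensor of rank $n$, whitening gives $\sum_iD(P_{\bx+\mu\be_i}\|P_\bx)=n\mu^2/2$, where $\be_1,\dots,\be_p$ is the standard basis. Without compression the sum is $p\mu^2/2$, and the ratio of the two is the folding factor. The next proposition is the nonlinear form of this identity.

\begin{prp}\label{prp:fold}
For every sensor $F:\bbR^p\to\bbR^n$ of degree $d$, every $\bx\in\bbR^p$ and every $\mu\in\bbR$,
\[
\sum_{i=1}^pD(P_{\bx+\mu\be_i}\,\|\,P_\bx)\ \le\ C\,n\,(1+\mu^2)^d.
\]
\end{prp}

The idea is that a random subspace of dimension $k\approx\mu^2$ contains, for most $i$, a vector that looks like noise plus a spike of height $\mu$ at position $i$. All of these $p$ experiments can be run from the restriction of $F$ to the subspace, which has only about $nk^d$ coefficients. Restrictions of polynomials to random subspaces were used for a different purpose in~\cite{Bar}. Dividing information among independent coordinates is the familiar direct-sum step of~\cite{BJKS}.

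\begin{proof}
Replacing $F$ by $F(\bx+\cdot)$, we may take $\bx=0$. For $m\in\bbR$, let $Q_{i,m}$ be the law of $F(\bv)$ when the entries of $\bv$ are independent, $v_i\sim N(m,1/2)$, and $v_j\sim N(0,1)$ for $j\ne i$.

Fix $m$ and put $k:=2+\lceil4m^2\rceil$. Let $\bX,\bZ$ be independent $p\times k$ standard Gaussian matrices and $\bG:=(\bX+\bZ)/\sqrt2$. Let $\bW$ be the list of coefficients of the polynomial map
\[
\theta\mapsto F(\bG\theta),\qquad\theta\in\bbR^k.
\]
It has $n\binom{k+d}d\le n(k+1)^d$ entries, each a polynomial of degree at most $d$ in $\bG$. The rows $\bX_1,\dots,\bX_p$ of $\bX$ are independent, so \eqref{chain} and \eqref{kappa} give
\begin{equation}\label{rows}
\sum_{i=1}^pI(\bX_i;\bW)\le I(\bX;\bW)\le\kappa_d\,n\,(k+1)^d.
\end{equation}

Fix $i$ and a vector $\xi\in\bbR^k$ with $\|\xi\|^2\ge k/2$. Since $k/2\ge2m^2$ and $k\ge2$, there is a unit vector $\theta$ with $\xi^T\theta=\sqrt2\,m$. For this fixed $\theta$, the vector $F(\bG\theta)$ is a function of $\bW$. Its unconditional law is $P_0$, and its law given $\bX_i=\xi$ is $Q_{i,m}$. By data processing,
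\[
D(Q_{i,m}\|P_0)\le D(P_{\bW\mid\bX_i=\xi}\,\|\,P_\bW).
\]
The right side is nonnegative for all $\xi$, and its average over $\xi\sim N(0,\bI)$ is $I(\bX_i;\bW)$. By the Paley--Zygmund inequality, $\|\xi\|^2\ge k/2$ with probability at least $k/(4k+8)\ge1/8$. Hence $D(Q_{i,m}\|P_0)\le8I(\bX_i;\bW)$, and \eqref{rows} yields
\[
\sum_{i=1}^pD(Q_{i,m}\|P_0)\le8\kappa_d\,n\,(4+4m^2)^d\qquad\text{for every }m.
\]
Finally, $P_{\mu\be_i}$ is the mixture of the laws $Q_{i,m}$ over $m\sim N(\mu,1/2)$. The claim follows from the convexity of $D$ and the bound $\E(1+m^2)^d\le C(1+\mu^2)^d$.
\end{proof}

\subsection{Risk Analysis}

We next turn the divergence bound into a bound on the estimation error.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Proposition~\ref{prp:upper} and $\cM_d^{\rm abs}\le\cM_d$. For the lower bound we may take $\bw=0$, because the decoder can simulate $\bw$ and the argument allows randomized decoders.

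Let $i_1,\dots,i_s$ be independent and uniform on $\{1,\dots,p\}$, and let $\bx:=\mu\sum_l\be_{i_l}$ with $\mu>0$. This prior is nonnegative and does not depend on $F$, which accounts for the last sentence of the theorem.

Given all positions except $i_l$, let $\bx'$ be the sum of the other spikes. The conditional information between $i_l$ and $\by$ is at most $p^{-1}\sum_iD(P_{\bx'+\mu\be_i}\|P_{\bx'})$. Each of these divergences is at most $\mu^2/2$, by data processing. So \eqref{chain} and Proposition~\ref{prp:fold}, with constant $C_1$, give
\[
I(i_1,\dots,i_s;\by)\le s\min\big\{\mu^2/2,\ C_1(n/p)(1+\mu^2)^d\big\}.
\]
The right side is at most $sL/16$ for the choice
\[
\mu^2:=\max\Big\{\frac L8,\ \Big(\frac{pL}{16C_1n}\Big)^{1/d}-1\Big\}\ \ge\ c\big[(pL/n)^{1/d}+L\big].
\]

Given a decoder, put $\hat S:=\{i:\hat x_i\ge\mu/2\}$. Let $H$ be the number of $l$ with $i_l\in\hat S$ if $|\hat S|\le2s$, and let $H=0$ otherwise. If $\by$ were independent of the positions, we would have
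\[
\log\E e^{LH/2}\le s\log\big(1+2se^{L/2}/p\big)\le2s\sqrt{s/p}\le s/4.
\]
Under the true law, the Donsker--Varadhan inequality therefore gives $(L/2)\,\E H\le sL/16+s/4$. Since $L>4$, it follows that $\E H\le s/4$.

The support $S$ of $\bx$ satisfies $\E|S|\ge s(1-s/p)\ge3s/4$. The symmetric difference of $S$ and $\hat S$ has at least $|S|-H$ elements, whether or not $|\hat S|\le2s$. Each of them contributes at least $\mu^2/4$ to the squared error. Hence $\E\|\hat\bx-\bx\|^2\ge s\mu^2/8$, and $\bx=|\bx|$ under this prior.
\end{proof}

\subsection{Sign Analysis}

For even $d$, the leading part of $F$ is unchanged when its whole argument changes sign. To use this symmetry for one spike at a time, we run several copies of the experiment and subtract their outputs.

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Rescale $F$ so that $\sigma=1$. Take positions $i_l$ as above and independent uniform signs $\eps=(\eps_l)_{l\le s}$. Let $\bx:=\mu\sum_l\eps_l\be_{i_l}$, where $\mu^2\le p$. All mutual informations in this proof are conditional on the positions.

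Form $K$ signals $\bx^1,\dots,\bx^K$ with the same positions and independent sign vectors $\eps^1,\dots,\eps^K$. Take independent noise vectors $\bz^1,\dots,\bz^K\sim N(0,\bI)$ and $\bw^0,\dots,\bw^K\sim N(0,\bI/2)$. Define
\[
\bu:=F(\bx^1+\bz^1)+\bw^0,\qquad\Delta^a:=F(\bx^a+\bz^a)-F(\bx^1+\bz^1)+\bw^a\quad(1\le a\le K).
\]
Then $\bu+\Delta^a$ is an observation of $\bx^a$ in the model \eqref{model}. By \eqref{chain} and the chain rule,
\begin{equation}\label{copies}
K\,I(\eps;\by)\le I(\eps^1,\dots,\eps^K;\Delta)+I(\eps^1,\dots,\eps^K;\bu\mid\Delta).
\end{equation}

The last term is at most $h(\bu)-h(\bw^0)\le\frac12\sum_j\log\big(1+2\Var F_j(\bx^1+\bz^1)\big)$. For a polynomial $f$ of degree at most $d$, the Hermite expansion gives $\|\bx^T\nabla f\|_{L^2}\le\sqrt d\,\|\bx\|\,\|f\|_{L^2}$ in the Gaussian norm. Since $\|\bx^1\|\le p^2$, Taylor's formula gives $\Var F_j(\bx^1+\bz^1)\le Cp^{4d}R^2$. So the last term in \eqref{copies} is at most $Cn\log(pR)$.

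For the first term we use the upper bound in \eqref{chain}, grouping together the $K$ signs of each spike. The $l$th summand is at most the expected divergence between the law of $\Delta$ given all signs and positions, and the same law with spike $l$ deleted from every copy. To bound it, fix all the signs and the other positions, and put $\xi:=K^{-1/2}\sum_a\eps_l^a\bz^a\sim N(0,\bI)$. Then
\[
\bx^a+\bz^a=\eps_l^aK^{-1/2}\big(\xi+\mu\sqrt K\,\be_{i_l}\big)+\mathbf r^a,
\]
where $(\mathbf r^a)_{a\le K}$ is independent of $(\xi,i_l)$. Condition also on the $\mathbf r^a$ and the $\bw^a$, which can only increase the expected divergence.

Now $\Delta$ is a polynomial map of $\xi+\mu\sqrt K\,\be_{i_l}$ with $nK$ components. Its terms of degree $d$ cancel, because $(\eps_l^a)^d=1$ for all $a$. Averaging over $i_l$ and applying Proposition~\ref{prp:fold} in degree $d-1$ bounds the summand by $C(nK/p)(1+K\mu^2)^{d-1}$. Thus \eqref{copies} gives, for some $C_2\ge1$ depending only on $d$,
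\[
\frac{I(\eps;\by)}s\le C_2\,\frac np\,(1+K\mu^2)^{d-1}+C_2\,\frac{n\log(pR)}{sK}.
\]

Let $K:=\lceil16C_2(n/s)\log(pR)\rceil$ and $B:=(p/(16C_2n))^{1/(d-1)}$. If $B\le2$, the claim follows from the lower bound in Theorem~\ref{thm:main}. Otherwise take $\mu^2:=(B-1)/K\le p$, so that $I(\eps;\by)\le s/8$.

By Fano's and Pinsker's inequalities, any guess of $\eps_l$ is wrong with probability at least $1/2-\sqrt{I(\eps_l;\by)/2}$. By \eqref{chain} and concavity, the average of these probabilities is at least $1/4$. Apply this to the sign of $\hat x_{i_l}$. A wrong guess costs at least $\mu^2$, unless $i_l$ coincides with another position, which has probability at most $1/64$. The risk is therefore at least $s\mu^2/5\ge sB/(10K)$, as claimed.
\end{proof}

\section{Measurements with Unlimited Precision}\label{sec:exact}

It remains to bound the constant in \eqref{kappa}. Quantitative Sard estimates for polynomial maps have constants exponential in the input dimension~\cite{LRT}, which is too costly here. We use two geometric lemmas instead. Below, $\cH$ is the Hausdorff measure of the dimension of the manifold at hand, and $\Phi'$ is the Jacobian matrix of $\Phi$. We write $J:=\det(\Phi'\Phi'^*)^{1/2}$ at both real and complex points.

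\subsection{Real and Complex Fibers}

The first lemma bounds the Gaussian area of a real fiber. The case $N=1$ is due to Kane~\cite{Kane}, and we follow his argument with spheres in place of circles.

\begin{lem}\label{lem:real}
Let $\Phi:\bbR^q\to\bbR^N$ have degree at most $d$, and let $\Sigma_\bu:=\{\Phi=\bu,\ J\ne0\}$. If $\gamma$ is a Gaussian density on $\bbR^q$ with covariance at least $\bI/2$, then $\int_{\Sigma_\bu}\gamma\,d\cH\le d^N$ for every $\bu\in\bbR^N$.
\end{lem}

\begin{proof}
First let $\gamma$ be standard, and call the integral $a(\bu)$. Let $\bU$ be a $q\times(N+1)$ standard Gaussian matrix. Let $\nu(\bu)$ count the nondegenerate solutions $\theta\in S^N$ of $\Phi(\bU\theta)=\bu$. By B\'ezout's theorem, $\nu(\bu)\le2d^N$.

For fixed $\theta$, the vector $\bU\theta$ is standard Gaussian and independent of the restriction of $\bU$ to $\theta^\perp$. So for a Borel set $B$, the area and coarea formulas give
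\[
\int_B\E\nu(\bu)\,d\bu=b_N\int_{\Phi^{-1}(B)}J\gamma=b_N\int_Ba(\bu)\,d\bu.
\]
Here $b_N$ is the area of $S^N$ times the mean absolute determinant of an $N\times N$ standard Gaussian matrix, so $b_N=2(2\pi)^{N/2}$. Hence $a(\bu)\le d^N(2\pi)^{-N/2}$ for almost every $\bu$. By the implicit function theorem $a$ is lower semicontinuous, so the bound holds for every $\bu$.

Translating and rescaling gives the bound $d^N\pi^{-N/2}$ when the covariance is $\bI/2$. A Gaussian density with a larger covariance is a mixture of such densities.
\end{proof}

The second lemma says that a complex fiber carries a probability measure that spreads almost like a Gaussian. Martingales on complex analytic sets were used in a related way by Klartag~\cite{Kla}.

\begin{lem}\label{lem:complex}
Let $V\subset\bbC^q$ be a closed complex submanifold of codimension $N<q$, let $\bv\in V$, and let $t>0$. There are random vectors $\zeta\in V$ and $\eta\in\bbC^q$ such that:
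\begin{enumerate}
\item[(i)] $\zeta$ has density at most $(2\pi t)^{N-q}\exp(-\|\zeta-\bv\|^2/2t)$ with respect to $\cH$ on $V$;
\item[(ii)] $\zeta+\eta$ has the law of $\bv+\sqrt t\,(\bg+\mathrm i\bg')$, where $\bg,\bg'$ are independent $N(0,\bI)$;
\item[(iii)] given $\zeta$, the law of $\eta$ is invariant under multiplication by unit complex numbers, and $\E\|\eta\|^2=2Nt$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $(\zeta_\tau)$ be Brownian motion on $V$ started at $\bv$, and let $\Pi_\tau$ be the orthogonal projection onto the tangent space at $\zeta_\tau$. A complex submanifold is minimal. So $(\zeta_\tau)$ is a martingale in $\bbR^{2q}$ with covariation $\int\Pi_\tau\,d\tau$, and it does not explode because $V$ is closed. Put $\zeta:=\zeta_t$ and $\eta:=\int_0^t(\bI-\Pi_\tau)\,dB_\tau$, where $B$ is an independent standard Brownian motion in $\bbR^{2q}$.

L\'evy's characterization gives (ii). Property (iii) holds because $\bI-\Pi_\tau$ is complex linear and has real rank $2N$. Property (i) is the comparison theorem of Cheng, Li and Yau~\cite{CLY}: the heat kernel of a minimal submanifold of Euclidean space is at most the Euclidean heat kernel of the same dimension, evaluated at the extrinsic distance.
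\end{proof}

\subsection{Information Analysis}

\begin{prp}\label{prp:kappa}
The constant in \eqref{kappa} satisfies $\kappa_d\le11d$.
\end{prp}

\begin{proof}
Let $\bY:=(\bX+\bZ)/\sqrt2$, $\bu:=\Phi(\bY)$ and $\iota:=I(\bX;\bu)$. Since $\iota\le I(\bX;\bY)=(q/2)\log2$, this quantity is finite and we may assume $N<q$.

We may also assume $J\not\equiv0$. Indeed, adding $\delta$ times the first $N$ coordinates to $\Phi$ achieves this for all but finitely many $\delta$, and mutual information is lower semicontinuous under weak convergence as $\delta\to0$. Then $\bu$ has a density and $\E\log J(\bY)$ is finite. We bound $h(\bu\mid\bX)$ from below and $h(\bu)$ from above.

\emph{Step 1: the conditional entropy.} Given $\bX$, the vector $\bY$ is Gaussian with covariance $\bI/2$. Let $f_\bX$ be the conditional density of $\bu$. The coarea formula and Lemma~\ref{lem:real} give $f_\bX(\bu)\,\E[J(\bY)\mid\bX,\bu]\le d^N$. By Jensen's inequality,
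\begin{equation}\label{lower}
h(\bu\mid\bX)\ge\E\log J(\bY)-N\log d.
\end{equation}

\emph{Step 2: the unconditional entropy.} Extend $\Phi$ to $\bbC^q$ and let $V_\bu$ be its complex fiber over $\bu$. The complex critical values lie in a proper algebraic subset of $\bbC^N$, which meets $\bbR^N$ in a null set. So almost surely $J\ne0$ on all of $V_\bu$.

Given $\bY$, draw $(\zeta,\eta)$ from Lemma~\ref{lem:complex} with $V=V_\bu$, $\bv=\bY$ and $t=3$. Put $\zeta':=\zeta+\eta$. Let $\varphi$ be the density of $\zeta'$ on $\bbR^{2q}$, which is Gaussian with covariance $4\bI\oplus3\bI$. Let
\[
\varphi_\bu(\cdot):=\E\big[(6\pi)^{-q}e^{-\|\cdot-\bY\|^2/6}\mid\bu\big]
\]
be its conditional density given $\bu$. Define
\[
M(\bu):=\int_{V_\bu\cap\{J\ne0\}}\frac\varphi J\,d\cH,\qquad\bu\in\bbR^N.
\]

We claim that $\int M\le d^N$. Consider the real manifold $\Sigma:=\{\im\Phi=0,\ J\ne0\}\subset\bbR^{2q}$. The real Jacobian of $(\re\Phi,\im\Phi)$ is $J^2$. It equals the Jacobian of $\im\Phi$ times the Jacobian of $\re\Phi$ restricted to $\Sigma$. The first factor is $\det(\re(\Phi'\Phi'^*))^{1/2}$, which is at least $J$ by the concavity of $\log\det$. So the second factor is at most $J$. The coarea formula on $\Sigma$, and Lemma~\ref{lem:real} applied to $\im\Phi$, now give $\int M\le\int_\Sigma\varphi\,d\cH\le d^N$.

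Gibbs' inequality then gives $h(\bu)\le-\E\log M(\bu)+N\log d$. By (i), the conditional density of $\zeta$ on $V_\bu$ is at most $(6\pi)^N\varphi_\bu$, so that
\[
M(\bu)\ge(6\pi)^{-N}\,\E\Big[\frac{\varphi(\zeta)}{J(\zeta)\varphi_\bu(\zeta)}\ \Big|\ \bu\Big].
\]
With Jensen's inequality, we arrive at
\begin{equation}\label{upper}
h(\bu)\le\E\log\frac{\varphi_\bu(\zeta)}{\varphi(\zeta)}+\E\log J(\zeta)+N\log(6\pi d).
\end{equation}

\emph{Step 3: the first term in \eqref{upper}.} The function $\log\varphi_\bu+\|\cdot\|^2/6$ is convex, being the logarithm of a Laplace transform. The function $-\log\varphi$ is convex too. By (iii), $\eta$ has mean zero given $(\bY,\zeta)$. Therefore
\[
\E\log\frac{\varphi_\bu(\zeta)}{\varphi(\zeta)}\le\E\log\frac{\varphi_\bu(\zeta')}{\varphi(\zeta')}+\frac{\E\|\eta\|^2}6=I(\bu;\bY+\sqrt3\,\bg)+N,
\]
where $\bg\sim N(0,\bI)$ is independent of $\bY$.

Write $\bX=(\bX'+\bX'')/\sqrt2$ with $\bX',\bX''$ independent and standard. Each of the pairs $(\bY,\bX')$ and $(\bY,\bX'')$ has the law of $(\bY,(\bY+\sqrt3\,\bg)/2)$. Also $I(\bX',\bX'';\bu)=\iota$. By \eqref{chain}, $I(\bu;\bY+\sqrt3\,\bg)\le\iota/2$. So the first term in \eqref{upper} is at most $\iota/2+N$.

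\emph{Step 4: the second term in \eqref{upper}.} By the Cauchy--Binet formula, $J=\|\omega\|$, where $\omega$ is the vector of $N\times N$ minors of $\Phi'$. This is a polynomial map of degree at most $dN$. Hence $\log J$ is subharmonic on complex lines, and (iii) gives $\E\log J(\zeta)\le\E\log J(\zeta')$.

Let $\bg_1,\bg_2$ be independent $N(0,\bI)$, and put $f(\alpha):=\omega(\bg_1\cos\alpha+\bg_2\sin\alpha)$ for $\alpha\in\bbC$. Then $e^{\mathrm idN\alpha}f(\alpha)$ is a polynomial in $e^{\mathrm i\alpha}$, and the circular means of the logarithm of its norm are nondecreasing in the radius. So for $r>0$,
\[
\frac1{2\pi}\int_0^{2\pi}\log\|f(\alpha+\mathrm ir)\|\,d\alpha\le\frac1{2\pi}\int_0^{2\pi}\log\|f(\alpha)\|\,d\alpha+dNr.
\]
Take $r=\log(2+\sqrt3)<1.32$, so that $\cosh r=2$ and $\sinh r=\sqrt3$. The pair $(\bg_1,\bg_2)$ is rotation invariant. Hence for real $\alpha$, the vector $f(\alpha)$ has the law of $\omega(\bY)$, and $f(\alpha+\mathrm ir)$ has the law of $\omega(\zeta')$. Taking expectations gives
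\[
\E\log J(\zeta)\le\E\log J(\bY)+1.32\,dN.
\]

We now insert Steps 3 and 4 into \eqref{upper} and subtract \eqref{lower}. This gives
\[
\iota\le\iota/2+N\big(1+\log(6\pi)+2\log d+1.32\,d\big),
\]
and therefore $\iota\le11\,dN$.
\end{proof}

\section{Conclusion}

Noise folding persists beyond linear measurements. For sensors of any fixed degree $d$ we found the minimax error up to constants, with no assumption on the coefficients or the precision. The folding factor is essentially $(p/n)^{1/d}$, and interactions between coordinates improve on an entrywise power by at most a constant factor. When signs must be recovered, even degrees bring no further power of $p/n$ in the usual CS regime.

Two questions remain open. For signed signals and even $d$, Theorem~\ref{thm:even} loses the factor $(n/s)\log(pR)$, so the exact order of $\cM_d$ is not settled, particularly when $n\gg s$ or $\sigma=0$. Also, our sensors are nonadaptive, and we do not know whether choosing each polynomial from the earlier outputs can improve the exponent $1/d$.

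\end{document}
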